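# THE OPTIMAL COST OF SOLVING LIPSCHITZ VARIATIONAL INCLUSIONS BY A MULTIPOINT ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $0\in f(x)+F(x)$ in Euclidean spaces, where $f$ is merely Lipschitz and $F$ has closed convex graph. The derivatives of $f$ are assumed to lie in a convex set of diameter $L$, on which the linearized inclusions have the Aubin property uniformly, with modulus $\kappa$. Put $Q=\kappa L$. A multipoint method with random nodes converges locally and reduces the residual by a factor $\varepsilon$ with $O((1+Q)^4\log(2/\varepsilon))$ evaluations, in every dimension. Our main result is that this order is optimal among dimension-free bounds. The lower bound holds for smooth underdetermined equations and for all randomized methods that work in a bounded set, even if they use derivatives of every order. For square systems under Clarke's nonsingularity condition, it holds up to a power of $\log Q$.

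## 1. Introduction

Cabuzel and Pietrus [1] studied the inclusion
$$0\in f(x)+F(x)\tag{1}$$
through the scheme
$$0\in f(x_k)+\sum_{i=1}^M a_i\nabla f\big(x_k+\beta_i(x_{k+1}-x_k)\big)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$
It replaces the single derivative in the Newton method of Dontchev [7] by an average of derivatives along the step. They obtained superquadratic convergence from the Aubin property and a center-Hölder condition on $\nabla^2f$. Their paper belongs to a series of works that successively weaken the smoothness required of $f$. We ask what it costs to solve (1) when $\nabla f$ has no continuity at all.

We take $F$ with closed convex graph, which covers:

- equations, with $F=\{0\}$;
- inequalities and conic constraints, with $F$ a fixed closed convex cone;
- either of these together with a closed convex constraint on $x$.

The regularity theory for Lipschitz $f$ is well developed. Clarke [4] proved local invertibility when every element of the generalized Jacobian is invertible. Pourciau [12] proved openness when every element is onto, and Cibulka, Dontchev and Veliov [3] treated sums $f+F$. These conditions do not make Newton's method converge, as an example of Kummer [10] shows. One therefore usually adds semismoothness [13].

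Averaging offers another remedy, because the derivative at a random point of a segment estimates the increment of $f$ without bias. Zhang, Lin, Jegelka, Sra and Jadbabaie [15] used this idea to find approximately stationary points of Lipschitz functions. Davis et al. [6] added a random perturbation that avoids points of nondifferentiability. Applied to $\|f\|$, their results give a cost of order $Q^4$ per digit for equations. We obtain the same order for (1) with an explicit relative of (2), which also uses one value of $f$ and $M$ derivatives per step.

The exponent 4 may look wasteful. A method for (1) sees whole Jacobian matrices, and the classical lower bound for a nonsmooth convex function [11] has exponent 2. We know of no earlier lower bound with a larger exponent for the present problem. The optimality result in [5] concerns noisy gradients, the lower bounds in [8] concern contractions, and those in [14] use a single equation. Our aim is to prove that **the exponent 4 cannot be lowered, under either Pourciau's or Clarke's condition**.

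Section 2 contains the assumptions and two lemmas.Section 3 describes the method and proves its convergence.
Section 4 proves the lower bounds.

## 2. Notation, assumptions and preliminary results

We use the following notation.

- $X$ and $Y$ are finite-dimensional Euclidean spaces, and $B_r(x)$ is a closed ball.
- $A^T$ is the adjoint of a linear map $A$.
- $r(x)=\operatorname{dist}(0,f(x)+F(x))$ is the residual of $x$.

**Definition 2.1.** A map $\Gamma:Y\rightrightarrows X$ has the *Aubin property* around $(0,x^*)\in\operatorname{graph}\Gamma$, with modulus $\kappa$ and constants $a,b>0$, if
$$\operatorname{dist}(x,\Gamma(y''))\le\kappa\|y'-y''\|\quad\text{for all }y',y''\in B_b(0),\ x\in\Gamma(y')\cap B_a(x^*).$$

Let $x^*$ solve (1), and let $\Omega$ be an open ball centered at $x^*$. Our assumptions are:

$(\mathcal H1)$ $f$ is Lipschitz on $\Omega$. A convex set $\mathcal A$ of linear maps, of diameter at most $L$ with $L>0$, contains $\nabla f(x)$ at every $x\in\Omega$ where this derivative exists.

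$(\mathcal H2)$ The graph of $F$ is closed and convex.

$(\mathcal H3)$ For each $A\in\mathcal A$, the inverse of $G_A=f(x^*)+A(\cdot-x^*)+F$ has the Aubin property around $(0,x^*)$, with $\kappa,a,b$ independent of $A$.

The assumptions hold *globally* if $\Omega=X$ and $a=b=\infty$. For $F=\{0\}$, condition $(\mathcal H3)$ says that $\|A^T\lambda\|\ge\|\lambda\|/\kappa$ for all $A\in\mathcal A$ and $\lambda\in Y$. Under Clarke's or Pourciau's condition, one can take for $\mathcal A$ a small convex neighborhood of the generalized Jacobian $\partial f(x^*)$. Set
$$Q=\kappa L,\qquad \mu=\frac1{1+Q^2}.$$

By Rademacher's theorem, $f-A$ is $L$-Lipschitz on $\Omega$ for every $A\in\mathcal A$.

Fix $x\in\Omega$ with $r=r(x)<\infty$ and define the Levenberg–Marquardt subproblem
$$V(A)=\min\{\|f(x)+Ad+v\|^2+L^2\|d\|^2:\ d\in X,\ v\in F(x+d)\}.\tag{3}$$
It has a unique minimizer $(d_A,v_A)$. Put $\lambda_A=f(x)+Ad_A+v_A$. Comparison with $d=0$ gives $\|\lambda_A\|\le r$ and $\|d_A\|\le r/L$.

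**Lemma 2.1.** *If $\|x-x^*\|\le a$ and $L\|x-x^*\|+r\le b$, then $V(A)\le(1-\mu)r^2$ for all $A\in\mathcal A$.*

*Proof.* Take $v\in F(x)$ with $\|f(x)+v\|=r$. Apply $(\mathcal H3)$ to
$$y''=f(x^*)+A(x-x^*)-f(x),\qquad y'=y''+f(x)+v\in G_A(x).$$
This yields $\bar d$ and $\bar v\in F(x+\bar d)$ with $f(x)+A\bar d+\bar v=0$ and $\|\bar d\|\le\kappa r$. The pair $(1-\mu)(0,v)+\mu(\bar d,\bar v)$ is feasible in (3). Its value is at most $((1-\mu)^2+\mu^2Q^2)r^2=(1-\mu)r^2$. ∎

**Lemma 2.2.** *For $A,B\in\mathcal A$ and $\theta\in[0,1]$,*
$$V(A+\theta(B-A))\ge V(A)+2\theta\langle\lambda_A,(B-A)d_A\rangle-\theta^2r^2.$$

*Proof.* Put $E=\theta(B-A)$. By optimality, every feasible $(d,v)$ satisfies
$$\langle\lambda_A,A(d-d_A)+v-v_A\rangle+L^2\langle d_A,d-d_A\rangle\ge0.$$
Expanding the squares around $\lambda_A$ and $d_A$ therefore gives
$$\|f(x)+(A+E)d+v\|^2+L^2\|d\|^2\ge V(A)+2\langle\lambda_A,Ed\rangle+L^2\|d-d_A\|^2.$$
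The minimum of the right side over $d$ is $V(A)+2\langle\lambda_A,Ed_A\rangle-\|E^T\lambda_A\|^2/L^2$. Finally, $\|E^T\lambda_A\|\le\theta Lr$. ∎

## 3. The method and its convergence

Let $M=\lceil16/\mu\rceil$. Given $x_k$ with $r_k=r(x_k)>0$, draw independently $\beta_i$ uniform in $[0,1]$ and $\xi_i$ uniform in the ball of radius $\mu r_k/(16L)$ about $0$. One step is as follows.

- Set $A_1=\nabla f(x_k+\xi_0)$.
- For $i=1,\dots,M$, obtain $d_i=d_{A_i}$ from (3) at $x_k$, and set
$$A_{i+1}=\sum_{j=1}^i\frac{2j}{i(i+1)}\,\nabla f(x_k+\beta_jd_j+\xi_j).$$
- Draw an index $I$ with $\mathbb P(I=i)=2i/(M(M+1))$. Put $x_{k+1}=x_k+d_I$ if $r(x_k+d_I)^2\le(1-\mu/4)r_k^2$, and $x_{k+1}=x_k$ otherwise.

If $r_k=0$, the sequence stays at $x_k$. The weights are those of the Frank–Wolfe method. All the derivatives exist almost surely. Since $A_{M+1}$ is needed only in the proof, a step uses one new value of $f$ and $M$ derivatives.

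**Theorem 3.1.** *Assume $(\mathcal H1)$–$(\mathcal H3)$. There is $\delta>0$ such that, if $\|x_0-x^*\|+r_0\le\delta$, then $(x_k)$ converges almost surely to a solution of (1), and*
$$\mathbb E\,r_k^2\le(1-\mu/4)^k r_0^2.\tag{4}$$
*All evaluation points lie within $10r_0/(\mu L)$ of $x_0$. If the assumptions hold globally, any $x_0$ with $r_0<\infty$ is allowed.*

*In particular, for $0<\varepsilon<1$, one has $r_k\le\varepsilon r_0$ with probability at least $3/4$ after $O((1+Q)^4\log(2/\varepsilon))$ evaluations. The implied constant is absolute.*

*Proof.* An accepted step has length at most $r_k/L$ and multiplies the residual by at most $1-\mu/8$. Hence the total length of the steps is at most $8r_0/(\mu L)$, and all evaluation points lie in the stated ball. For small $\delta$, this ball is contained in $\Omega$ and Lemma 2.1 applies at every iterate.

Condition on $x=x_k$ and write $r=r_k$. Let $B_i=\nabla f(x+\beta_id_i+\xi_i)$ and $\theta_i=2/(i+1)$, so that $A_{i+1}=A_i+\theta_i(B_i-A_i)$. Put
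$$e_i=f(x+d_i)-f(x)-A_id_i.$$
Since $\|e_i\|\le L\|d_i\|$, we have
$$r(x+d_i)^2\le\|\lambda_{A_i}+e_i\|^2\le V(A_i)+2\langle\lambda_{A_i},e_i\rangle.\tag{5}$$

By Fubini's theorem, for almost every $\xi_i$ the function $f$ is differentiable at almost every point of $x+\xi_i+[0,1]d_i$. The conditional mean of $(B_i-A_i)d_i$ is thus the mean increment of $f-A_i$ on this segment. It differs from $e_i$ by at most $\mu r/8$. Lemma 2.2 and (5) give
$$\mathbb EV(A_{i+1})\ge(1-\theta_i)\mathbb EV(A_i)+\theta_i\,\mathbb E\,r(x+d_i)^2-\theta_i\mu r^2/4-\theta_i^2r^2.$$
Multiply by $i(i+1)/2$ and sum over $i$. The terms in $V$ telescope, and Lemma 2.1 yields
$$\mathbb E\,r(x+d_I)^2\le\mathbb EV(A_{M+1})+\frac{\mu r^2}4+\frac{4r^2}{M+1}\le(1-\mu/2)r^2.$$

Whether or not the step is accepted, $r_{k+1}^2\le r(x+d_I)^2+\mu r^2/4$. This proves (4). The sequence $(x_k)$ has finite length, and the nonincreasing sequence $(r_k)$ tends to zero almost surely. The limit solves (1) by $(\mathcal H2)$. The last assertion follows from Markov's inequality. ∎

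## 4. Optimality of the exponent four

In this section $F=\{0\}$. A *method in $B_R(0)$* chooses its evaluation points and its output in $B_R(0)$, as measurable functions of a random seed and of the previous answers. Each answer contains the value of $f$ and all its derivatives.

Our main result is the following.

**Theorem 4.1.** *There are absolute constants $c,C,Q_0>0$ with the following properties. Let $Q\ge Q_0$, $0<\varepsilon\le1/4$ and $R>0$.*

(a) *There are spaces $X,Y$ such that, for every method in $B_R(0)$ using at most*
$$c\,Q^4\log(1/\varepsilon)$$
*evaluations, some $C^\infty$ function $f:X\to Y$ satisfies:*

- *$\|f(0)\|=1$, and $(\mathcal H1)$–$(\mathcal H3)$ hold globally with $L=1$ and $\kappa=Q$;*
- *the output $x$ has $\|f(x)\|>\varepsilon$ with probability at least $3/4$.*

(b) *The same holds with $\dim X=\dim Y$ for methods using at most*
$$c\,Q^4(\log Q)^{-C}\log(1/\varepsilon)$$
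*evaluations. In this case every $A\in\mathcal A$ is invertible and $\|A^{-1}\|\le Q$.*

The hard functions are uniformly close to affine maps, but each evaluation discloses only one more block of the matrix. We first reduce their construction to linear algebra.

**Definition 4.1.** Let $X=X_0\oplus\dots\oplus X_n$ and $Y=Y_0\oplus\dots\oplus Y_n$ be orthogonal sums. A *chain of length $n$ with bounds $\Lambda,K$* is a family of linear maps
$$A(s)=A_0+\sum_{k=1}^ns_k\Delta_k,\qquad 1\ge s_1\ge\dots\ge s_n\ge0,$$
together with unit vectors $b\in Y_0$ and $\lambda^*\in Y$, such that:

1. $A_0X_k\subset Y_k$ for all $k$.
2. $\Delta_k$ vanishes on $X_i$ for $i\notin\{k-1,k\}$, and its range lies in $Y_0\oplus\dots\oplus Y_k$.
3. $\|\lambda\|/K\le\|A(s)^T\lambda\|\le\Lambda\|\lambda\|$ for all $s$ and $\lambda$.
4. $A(\mathbf 1)^T\lambda^*\in X_n$ and $\rho:=\langle\lambda^*,b\rangle>0$, where $\mathbf 1=(1,\dots,1)$.

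We put $s_0=1$ and $s_{n+1}=0$.

The next lemma hides coordinates by the standard technique of [11, 2], which is also used in [8]. Its logarithmically slow cutoff is modeled on the slow rotations of John [9].

**Lemma 4.1.** *Given a chain and $R>0$, there is a random $C^\infty$ function $f:X\otimes\mathbb R^d\to Y\otimes\mathbb R^d$, for some $d$, with the following properties. It has a zero, and $\|f(0)\|=1$. Its derivatives lie in a convex set of maps $A$ satisfying*
$$\|\lambda\|/(2K)\le\|A^T\lambda\|\le2\Lambda\|\lambda\|\quad\text{for all }\lambda.$$
*Every method in $B_R(0)$ with fewer than $n$ evaluations has output residual at least $3\rho/4$ with probability at least $3/4$.*

*Proof.* Choose $\eta>0$ with $12\Lambda n\eta\le\min\{1/(2K),\rho/8\}$. Since $\int_0^\eta dt/t=\infty$, for small $\delta\in(0,\eta)$ there is a smooth nondecreasing $\chi$ with
$$\chi=0\text{ on }[0,\delta],\qquad\chi=1\text{ on }[\eta,\infty),\qquad t\chi'(t)\le\eta.$$
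Take a smooth $\psi$ vanishing on $[0,\delta]$, with $0\le\psi'\le1$ and $\psi(t)\ge t-2\delta$. For $x\in X$ with components $x_i\in X_i$, set
$$t_k(x)=\Big(\sum_{i\ge k-1}\psi(\|x_i\|)^2\Big)^{1/2},\qquad s_k(x)=\chi(t_k(x)),\qquad g(x)=A(s(x))x.$$

The function $g$ is smooth, each $t_k$ is 1-Lipschitz, and $s_k(x)$ is nonincreasing in $k$. Since $\|\Delta_k\|\le2\Lambda$, we have $\|\Delta_kx\|\le2\Lambda(2t_k+4\delta)$. Now $\nabla s_k\ne0$ requires $t_k>\delta$, and $s_k<1$ requires $t_k<\eta$. It follows that
$$\|\nabla g(x)-A(s(x))\|\le12\Lambda n\eta,\qquad\|g(x)-A(\mathbf 1)x\|\le12\Lambda n\eta.\tag{6}$$

Let $h_0,\dots,h_n$ be independent uniform unit vectors of $\mathbb R^d$. Define isometric embeddings $Ux=\sum x_i\otimes h_i$ and $U'y=\sum y_i\otimes h_i$, and put
$$f(z)=(A_0\otimes I)z+U'\big(g(U^Tz)-A_0U^Tz-b\big).$$
By condition 1, in orthogonal coordinates independent of $z$, the derivative $\nabla f(z)$ is the direct sum of $\nabla g(U^Tz)$ and $d-1$ copies of $A_0$. Replacing $\nabla g$ by all maps $A(s)+E$ with $\|E\|\le1/(2K)$ gives the required convex set. Where $f\ne0$, the gradient of $\|f\|$ has norm at least $1/(2K)$. Hence any minimizer of $\|f(z)\|+\|z\|/(4K)$ is a zero of $f$.

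Fix the seed of the method. We may assume that it evaluates at $z^1,\dots,z^{n-1}$ and outputs $z^n$. Call $z^j$ *good* if $\|(U^Tz^j)_i\|<\delta$ for all $i\ge j$. Let $f_j$ be obtained from $f$ by deleting the terms $\psi(\|x_i\|)$ with $i\ge j$. Then $f=f_j$ near a good $z^j$. In $f_j$ we have $s_k=0$ for $k>j$, so by condition 2 it depends only on $h_0,\dots,h_j$.

Run the method with its $j$th answer taken from $f_j$. Then $z^j$ is independent of $h_j,\dots,h_n$, and by Markov's inequality it fails to be good with probability at most $R^2/(d\delta^2)$. If $d\ge4nR^2/\delta^2$, all $n$ points are good with probability at least $3/4$. On this event the run coincides with the true one. For $x=U^Tz^n$, condition 4 and (6) then give
$$\|f(z^n)\|\ge|\langle\lambda^*,g(x)-b\rangle|\ge\rho-\Lambda\delta-\rho/8\ge3\rho/4.\qquad∎$$

**Lemma 4.2.** *Given a chain, put $q=2K\|A(\mathbf 1)^T\lambda^*\|/\rho$. For every integer $J\ge1$ there is a chain on $X^J,Y^J$ of length at least $Jn$, with bounds $2\Lambda,2K$, whose value of $\rho$ is at least $(\sqrt3/2)\rho q^{1-J}$.*

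*Proof.* Write $A(\mathbf 1)^T\lambda^*=\gamma e$ with $\gamma>0$ and $\|e\|=1$. Note that $q\ge2$. List the blocks of $J$ copies consecutively. At the first block of copy $j+1$, insert the map
$$\Delta x=-\langle e^{(j)},x\rangle\,b^{(j+1)}/(2K).$$
These maps have mutually orthogonal ranges and act on mutually orthogonal directions. Their total contribution therefore has norm at most $1/(2K)$, which gives the bounds.

At $s=\mathbf 1$, the adjoint sends $\sum_jq^{j-1}\lambda^{*(j)}$ into the last block, because $\gamma=q\rho/(2K)$. This vector has norm at most $(2/\sqrt3)q^{J-1}$, and its inner product with $b^{(1)}$ is $\rho$. ∎

To describe a chain, call the coordinates of $\lambda$ *unknowns* and those of $A(s)^T\lambda$ *forms*. Conditions 1 and 2 say that a form of block $k$ is a sum of three terms:

- a fixed linear combination of unknowns of block $k$;
- $s_k$ times a fixed combination of unknowns of blocks $\le k$;
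- $s_{k+1}$ times a fixed combination of unknowns of blocks $\le k+1$.

**Proposition 4.1.** *For each integer $p\ge2$ there is a chain of length $n=p^4$ with $\Lambda=2$, $K=12p$, $\rho\ge1/2$ and $q=24$.*

*Proof.* Take unknowns $\lambda_j$ in block $jp^2$, for $0\le j<p^2$. The forms are
$$\begin{aligned}
&(s_k-s_{k+1})\lambda_0&&\text{in block }k,\quad0\le k<n,\\
&s_n\lambda_0/p&&\text{in block }n,\\
&s_{jp^2}(\lambda_j-\lambda_0/p)\quad\text{and}\quad(1-s_{jp^2})\lambda_j&&\text{in block }jp^2,\quad0<j<p^2.
\end{aligned}$$
Let $\omega$ be the Euclidean norm of all the forms. Then $\omega^2\le3\|\lambda\|^2$. For the reverse estimate there are three cases.

- If $s_n\ge1/3$, then $|\lambda_0|\le3p\omega$.
- If $s_{jp^2}\in[1/3,2/3]$ for some $0<j<p^2$, the last two forms give $|\lambda_0|\le3\sqrt2\,p\omega$.
- Otherwise, $s_{jp^2}-s_{(j+1)p^2}>1/3$ for some $j$. Summing the corresponding $p^2$ forms of the first kind gives $|\lambda_0|/3\le p\omega$.

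Thus $|\lambda_0|\le5p\omega$. Since $\max\{s_{jp^2},1-s_{jp^2}\}\ge1/2$, the vector $(\lambda_j)_{j\ge1}$ has norm at most $|\lambda_0|+2\omega$. Hence $\|\lambda\|\le12p\omega$.

Take $b=(1,0,\dots,0)$ and $\lambda^*=\rho\,(1,1/p,\dots,1/p)$, with $\rho>1/\sqrt2$ the normalizing constant. At $s=\mathbf 1$, the only nonzero form is that of block $n$, and it equals $\rho/p$. So $q=24$. ∎

This chain has more forms than unknowns. For a square chain we need a construction on all dyadic scales.

Let $N=2^\ell$, $\vartheta=1/(2\ell)$ and $1=s_0\ge s_1\ge\dots\ge s_N=0$. We write $\lesssim$ for an inequality up to a factor $C_1\ell^{C_2}$, with absolute constants.

For $1\le k\le N$, let $2^{\nu(k)}$ be the largest power of 2 dividing $k$, and put $k^-=k-2^{\nu(k)}$. Set $\nu(0)=\ell$. The *ancestors* of $k<N$ are $k,k^-,(k^-)^-,\dots,0$, and there are at most $\ell+1$ of them. Write $m\preceq k$ if $m$ is an ancestor of $k$. This is equivalent to $m\le k<m+2^{\nu(m)}$.

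The ancestors of $k-1$ are of two kinds. The numbers $k-2^j$ with $0\le j\le\nu(k)$ are *near* $k$, and the numbers $m\prec k^-$ are *far from* $k$. Define
$$g_k=\Big(\frac{2^{\nu(k)}}N\Big)^{1/2}+\frac{s_{k^-}-s_k}{2^{\nu(k)/2}},\qquad
W_{k,m}=\begin{cases}1,&m=k-1,\\ s_{k-1},&m\ne k-1\text{ near }k,\\ \tfrac12s_{k-1}g_k,&m\text{ far from }k.\end{cases}$$
Since $g_k\le2$, the weights $W_{k,m}$ are nondecreasing in $m$. The intervals $(k^-,k]$ with a fixed value of $\nu(k)$ are disjoint, so
$$\sum_kg_k^2\lesssim1.\tag{7}$$

**Lemma 4.3.** *Let $t_0,\dots,t_N\in[0,1]$ satisfy $t_0=t_N=0$ and, for $0<k<N$,*
$$t_k=0\ \text{ if }s_k\le(2\nu(k)+1)\vartheta,\qquad t_k=1\ \text{ if }s_k\ge(2\nu(k)+2)\vartheta.\tag{8}$$
*For $\tau=(\tau_0,\dots,\tau_{N-1})$, put $y_m=(1-t_m)\tau_m$ and*
$$w_k=\sum_{m\preceq k-1}W_{k,m}y_m-s_kt_k\tau_k,\qquad1\le k\le N,\tag{9}$$
*where the last term is absent for $k=N$. Then $\|\tau\|\lesssim N^{1/4}\|w\|$.*

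*Proof.* For $0<j,k<N$, condition (8) gives
$$t_j>0,\quad t_k<1,\quad\nu(k)<\nu(j)\quad\Longrightarrow\quad s_j-s_k>\vartheta.\tag{10}$$
Call $m$ *active* if $t_m<1$. If $m<N$ is active, then $t$ vanishes at $m+2^{\nu(m)}$. Indeed, this index is either $N$ or has a larger value of $\nu$, and in the latter case (10) applies because $s$ is nonincreasing.

A *run* is an interval $[z,z')$ between consecutive zeros of $t$. If $m$ is active in this run, then $z'\le m+2^{\nu(m)}$. Hence $m\preceq k-1$ for all $m<k\le z'$. In particular, a run contains at most $\ell+1$ active indices.

*Step 1: elimination.* Let $m\in[z,z')$ be active, and let $k_1<\dots<k_r=z'$ be the active indices in $(m,z']$. Since $y$ vanishes at inactive indices,
$$w_{k_i}=\sum_{j\preceq m}W_{k_i,j}y_j+\sum_{l<i}c_{il}\tau_{k_l}-s_{k_i}t_{k_i}\tau_{k_i},\qquad c_{il}\ge0.$$
Here $s_{k_i}t_{k_i}$ is positive for $i<r$ and zero for $i=r$. Put $\alpha_r=1$ and, going backwards,
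$$\alpha_l=\frac1{s_{k_l}t_{k_l}}\sum_{i>l}\alpha_ic_{il}\ge0.$$
After normalizing the $\alpha_i$ to have sum 1, we obtain
$$\sum_{j\preceq m}\overline W_jy_j=\sum_i\alpha_iw_{k_i},\qquad\overline W_j=\sum_i\alpha_iW_{k_i,j}.\tag{11}$$

Let $k$ be one of the $k_i$. If $k-1>m$, then $t_{k-1}>0$ and so $s_{k-1}>\vartheta$. Thus $W_{k,m}\ge\vartheta$ when $m$ is near $k$. When $m$ is far from $k$, we have $m<k^-<k<N$ and $t_{k^-}>0$, so (10) gives
$$s_{k^-}-s_k>\vartheta.\tag{12}$$
The product of the two terms of $g_k$ is then at least $\vartheta N^{-1/2}$, whence $g_k\ge2\vartheta^{1/2}N^{-1/4}$. In all cases, $\overline W_m\ge\vartheta^{3/2}N^{-1/4}$.

*Step 2: a uniform bound.* Put $\sigma_m=\sum_{j\preceq m}y_j$. The weights $\overline W_j$ are nonnegative and nondecreasing. Summation by parts in (11) therefore yields
$$|\sigma_m|\le\max_{j\prec m}|\sigma_j|+\overline W_m^{-1}\max_{z<k\le z'}|w_k|,\tag{13}$$
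where an empty maximum is zero. For inactive $m$ we have $\sigma_m=\sigma_{m^-}$. Write $\mathcal E=N^{1/4}\|w\|$. Induction along the ancestors gives
$$\max_m|\sigma_m|+\max_m|y_m|\lesssim\mathcal E.\tag{14}$$
Let $w'$ be obtained by deleting all far terms from (9). For $k^->0$, the far terms of $w_k$ add up to $\frac12s_{k-1}g_k\sigma_{(k^-)^-}$. Hence (7) and (14) give $\|w'\|\lesssim\mathcal E$.

*Step 3: the Euclidean bound.* Call a run *heavy* if $s_z-s_{z'}>\vartheta$, and *light* otherwise. There are at most $2\ell$ heavy runs, so by (14) the part of $y$ on them has norm $\lesssim\mathcal E$.

In a light run, (12) is impossible. Thus, in Step 1, $m$ is near every $k_i$. For $z<k\le z'$, obtain $w''_k$ from $w'_k$ by deleting also the terms $y_j$ with $j<z$. Repeat (11) and (13) with the far weights and these $y_j$ set to zero. The weights remain nondecreasing, and now $\overline W_m\ge\vartheta$. Consequently,
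$$\sum_{z\le m<z'}y_m^2\lesssim\sum_{z<k\le z'}(w''_k)^2.\tag{15}$$

Call a run *full* if $z'=z+2^{\nu(z)}$. If a run is not full, then $k^-\ge z$ for all $k\in(z,z']$, so $w''_k=w'_k$. Summing (15), and including the heavy runs, shows that the part of $y$ on runs that are not full has norm $\lesssim\mathcal E$.

Now consider a nonzero term $y_j$ deleted in passing from $w'_k$ to $w''_k$, and let $[z_1,z_1')$ be the run of $j$. Since $z_1\preceq j\preceq k-1$, we have
$$z_1+2^{\nu(z_1)}>k-1\ge z\ge z_1'.$$
So that run is not full. The matrix of near weights has at most $\ell+1$ nonzero entries in each row and column, and hence norm at most $\ell+1$. Therefore $\|w''\|\lesssim\mathcal E$, and (15) gives $\|y\|\lesssim\mathcal E$.

Finally, $s_kt_k\tau_k$ equals the sum of the near terms minus $w'_k$, while
$$|\tau_k|\le|y_k|+\vartheta^{-1}|s_kt_k\tau_k|.$$
Hence $\|\tau\|\lesssim\mathcal E$. ∎

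It remains to produce the switches $t_k$ from forms that are affine in $s$.

**Proposition 4.2.** *For all large $\ell$ there is a chain of length $N-1$ with $\dim X=\dim Y$, $\Lambda\lesssim1$, $K\lesssim N^{1/4}$ and $\rho\ge1/2$.*

*Proof.* Block $m$ contains the unknown $\tau_m$. We add two families of auxiliary unknowns, with one auxiliary form for each.

*Switches.* Let $D=8\ell^3$, and let $T$ be the forward shift on $\mathbb R^{D+1}$, with basis $e_0,\dots,e_D$ and $Te_D=0$. For $0<m<N$, place in block $m$ the unknown vectors $u_{m,1},\dots,u_{m,D}\in\mathbb R^{D+1}$ and the forms
$$u_{m,j}-\big((1-s_m)I+s_mT\big)u_{m,j-1},\qquad u_{m,0}:=\tau_me_0.$$
Let $\hat p_m$ be the sum of the coordinates of $u_{m,D}$ with index at least $(2\nu(m)+\frac32)\vartheta D$. Let $\hat y_m$ be the sum of the other coordinates. Put $\hat y_0=\tau_0$ and $\hat p_N=0$.

When these forms vanish, $\hat p_m=P_m\tau_m$ and $\hat y_m=(1-P_m)\tau_m$, where
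$$P_m=\mathbb P\big\{\operatorname{Bin}(D,s_m)\ge(2\nu(m)+\tfrac32)\vartheta D\big\}.$$
Define $t_m$ by (8) in the two extreme ranges, and by $t_m=P_m$ between them. Hoeffding's inequality gives
$$|P_m-t_m|\le e^{-D\vartheta^2/2}=e^{-\ell}\le1/N.\tag{16}$$

*Increments of $s$.* Put $\hat\sigma_k=\sum_{m\prec k^-}\hat y_m$. For each $k$ with $k^->0$ and each $l\in[k^-,k)$, place in block $l$ an unknown $\zeta_{k,l}$ and the form
$$\zeta_{k,l}-(s_l-s_{l+1})\hat\sigma_k.$$

*Main forms.* For $1\le k\le N$, place in block $k-1$ the form
$$\hat y_{k-1}+s_{k-1}\Bigg[\sum_{j=1}^{\nu(k)}\hat y_{k-2^j}+\frac12\Big(\frac{2^{\nu(k)}}N\Big)^{1/2}\hat\sigma_k+\frac1{2^{1+\nu(k)/2}}\sum_l\zeta_{k,l}\Bigg]-s_k\hat p_k.$$

Conditions 1 and 2 of Definition 4.1 hold, and there are as many forms as unknowns. The bound $\Lambda\lesssim1$ follows from (7), the sparsity of the near terms, the Cauchy–Schwarz inequality for the sums over $l$, and
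$$|\hat\sigma_k|\le\sqrt{\ell+1}\,\|\hat y\|,\qquad\sum_k\sum_{k^-\le l<k}(s_l-s_{l+1})^2\le\ell+1.$$

Let $\omega$ be the norm of all the forms. Each map $(1-s_m)I+s_mT$ has norm at most 1. Solve successively for the $u_{m,j}$ and then for the $\zeta_{k,l}$. This shows that the vector of auxiliary unknowns differs by $\lesssim\omega$ from the one that makes the auxiliary forms vanish, and that the latter has norm $\lesssim\|\tau\|$.

For the latter vector, the main forms are exactly (9) with $P$ in place of $t$. By (16), the vector $w$ in (9) thus satisfies $\|w\|\lesssim\omega+\|\tau\|/N$. Lemma 4.3 gives
$$\|\tau\|\lesssim N^{1/4}\omega+N^{-3/4}\|\tau\|.$$
For large $\ell$ the last term can be absorbed. Hence $K\lesssim N^{1/4}$.

At $s=\mathbf 1$, we have $P_m=1$ for $0<m<N$. Take $\tau_0=1$ and $\tau_k=W_{k,0}$ for $0<k<N$, and make the auxiliary forms vanish. Then only the main form with $k=N$ is nonzero, and it lies in the last block. The norm $R_0$ of this vector of unknowns satisfies $1\le R_0\lesssim1$.

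Finally, use $R_0\tau_0$ as an unknown in place of $\tau_0$, and let $b$ be its coordinate vector. This multiplies $K$ by at most $R_0$ and does not increase $\Lambda$. The normalized vector then has $\rho\ge1/\sqrt2$. ∎

*Proof of Theorem 4.1.* Start from a chain of length $n$ with $\rho\ge1/2$ and $32\Lambda K\le Q$. Set
$$J=1+\Big\lfloor\frac{\log(1/(4\varepsilon))}{\log q}\Big\rfloor,\qquad\text{so that}\qquad J\ge\frac{\log(1/\varepsilon)}{\log(4q)}.$$
Apply Lemma 4.2, and then Lemma 4.1 with radius $R/(8\Lambda)$. Replace the resulting function $f(z)$ by $f(z/(8\Lambda))$. Its derivatives lie in a convex set of maps $A$ with $\|A\|\le1/2$ and $\|A^T\lambda\|\ge\|\lambda\|/Q$. So the assumptions hold globally with $L=1$ and $\kappa=Q$.

With fewer than $Jn$ evaluations, the output residual is at least
$$\frac34\cdot\frac{\sqrt3}2\,\rho q^{1-J}>\frac14q^{1-J}\ge\varepsilon$$
with probability at least $3/4$. By averaging, the same holds for some fixed realization of $f$.

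For (a), use Proposition 4.1 with $p=\lfloor Q/768\rfloor$, where $q=24$. For (b), use Proposition 4.2. Since $\Lambda K\lesssim N^{1/4}$, we can choose $\ell$ with $32\Lambda K\le Q$ and $N-1\ge Q^4(\log Q)^{-C'}$, for an absolute constant $C'$. Here $4q\le16\Lambda K\le Q$, which costs one more factor $\log Q$. ∎

## Concluding remarks

The dimensions in Theorem 4.1 are very large, so better bounds that depend on the dimension are not excluded. We do not know whether the logarithmic loss in part (b) can be removed. Convexity of the graph of $F$ is used in Lemmas 2.1 and 2.2. Variational inequalities are therefore covered only when they are rewritten as Lipschitz equations that satisfy our assumptions.

The lower bound also has a consequence for minimization. Take $f$ from Theorem 4.1(a) with $\varepsilon=1/4$, and let $\delta=1/(4Q)$. If $\|f(x)\|>1/4$, then $f/\|f\|$ stays within $4\delta$ of its value at $x$ on $B_\delta(x)$. Every convex combination of gradients of $\|f\|$ on this ball then has norm at least $1/Q-2\delta=2\delta$. So a method in $B_R(0)$ needs order $\delta^{-4}$ exact evaluations to find a point at which such a combination has norm at most $\delta$. This matches the bounds of [15, 6] when their two tolerances are equal.

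## References

[1] C. Cabuzel and A. Pietrus, *Solving variational inclusions by a multipoint iteration method under center-Hölder continuity conditions*, Appl. Math. (Warsaw) 34 (2007).

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).

[3] R. Cibulka, A. L. Dontchev and V. M. Veliov, *Lyusternik–Graves theorems for the sum of a Lipschitz function and a set-valued mapping*, SIAM J. Control Optim. 54 (2016).

[4] F. H. Clarke, *On the inverse function theorem*, Pacific J. Math. 64 (1976).

[5] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, Proc. NeurIPS, 2022.

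[7] A. L. Dontchev, *Local convergence of the Newton method for generalized equations*, C. R. Acad. Sci. Paris Sér. I 322 (1996).

[8] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[9] F. John, *Rotation and strain*, Comm. Pure Appl. Math. 14 (1961).

[10] B. Kummer, *Newton's method for non-differentiable functions*, in: Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] B. H. Pourciau, *Analysis and optimization of Lipschitz continuous mappings*, J. Optim. Theory Appl. 22 (1977).

[13] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program. 58 (1993).

[14] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.

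[15] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, Proc. ICML, 2020.
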